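# A Normal Form for Minimal Sufficient Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be a random sample from a family of positive densities. The Darmois–Koopman–Pitman theorem says when the sample can be reduced to a sum of fixed dimension, but it does not identify the minimal sufficient statistic in the remaining cases. We identify it for every model with real-analytic likelihood ratios, on a connected sample space of any dimension and with an arbitrary parameter set. It always consists of a finite-dimensional sum and a pooled order statistic, built from two maps that do not depend on $n$. It follows that exactly three mechanisms permit a reduction beyond the order statistic. On an interval, we also obtain the sharp finite-sample form of Dynkin's theorem. For location families on $\mathbb R^d$, a growth condition replaces all smoothness, and the statistic consists of exponential-polynomial sums and order statistics modulo closed subgroups. On the line, suppose only that $f>0$ and that $\log f$ is integrable on some interval. Then the order statistic is minimal sufficient for every $n$ unless $\log f$ is an exponential polynomial or $f$ is a normal density times a periodic function.

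## 1 Introduction

A minimal sufficient statistic is the greatest reduction of a sample that loses no information about the parameter. In dominated models it exists under weak conditions (Lehmann and Scheffé, 1950; Bahadur, 1954), but the general construction only returns the family of all likelihood ratios. Cavalcante and Patriota (2026) showed that the textbook rule for simplifying this family depends on the versions of the densities, and they gave valid substitutes. Their methods verify a candidate that the user must supply. In their examples without truncation, the candidate is either a sum or the order statistic of a function of the observations. This paper asks what else can occur.

The traditional answer is the following reading of a theorem of Dynkin (1951), as quoted, for instance, by Denny (1969).

**Criterion 1.1.** *If a family of smooth positive densities is not an exponential family, then the order statistic is minimal sufficient.*

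This criterion is false. The differential argument behind it determines the local rank of the minimal sufficient statistic, as does its multivariate development by Barankin and Katz (1959) and Barankin and Maitra (1963). Local rank does not show which distant samples have proportional likelihoods.

Global results have concentrated on models that admit no reduction. Torgersen (1965) studied translation and scale parameters. Mattner (2000) proved that, if $\log f$ is locally integrable, the order statistic is minimal sufficient in the *location–scale* model generated by $f$ unless $\log f$ is a polynomial of degree less than $n$. His proof uses invariance under dilations, which a pure location model lacks. Mattner (2001) treated convex models, and Migliorati (1998) gave further families and a characterization of the case of no reduction. We know of no earlier global description of the reduction itself for general non-exponential models.

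Our main result, Theorem 3.1, gives such a description. Every analytic model has a minimal sufficient statistic of the form
$$\Big(\sum_{i=1}^n t(X_i),\ \ \text{the order statistic of the pooled sets }\beta(X_1),\dots,\beta(X_n)\Big),$$
where $t$ is smooth and finite-dimensional, and the elements of the finite set $\beta(x)$ are functions of disjoint groups of local coordinates. Methods 3.1 and 3.2 replace Criterion 1.1 by necessary and sufficient conditions. Methods 3.3 and 3.4 solve the problem for location families whose densities need not be continuous. We do not treat parameter-dependent supports.

The proof sets aside finitely many likelihood ratios, after which the image of the others splits locally, and uniquely, into indecomposable summands. The use of mixed second derivatives to compare two additive decompositions is also the basis of the identifiability theorem of Lachapelle et al. (2023). They assume linear independence of first and second derivatives, which is not available here. Method 3.2 rests on the classical approach of Lie and Wirtinger to double translation hypersurfaces (see Pereira and Pirio, 2011, Chapter 4).

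Section 2 exhibits the three ways in which Criterion 1.1 fails. Section 3 states the results and illustrates them, and Section 4 contains the proofs. Appendix A collects the definitions and standard facts. We write $\langle x_i\rangle$ for the list $x_1,\dots,x_n$ up to permutation and call it the order statistic, also on unordered spaces. A set is *conull* if its complement is Lebesgue null, and "iff" stands for "if and only if".

## 2 Counterexamples

The following examples are elementary, and no novelty is claimed for them; compare Torgersen (1965) and Mattner (2000). Their densities are analytic, so the failures have nothing to do with versions.

**Counterexample 2.1.** Consider the location family generated by $f(x)=Ce^{-x^2/2}(2+\cos x)$. It is not an exponential family, because the derivatives of the functions $\log(2+\cos(x-\theta))$, $0\le\theta<2\pi$, have disjoint sets of complex poles. However, replacing $(x_1,x_2)$ by $(x_1+2\pi,x_2-2\pi)$ preserves every likelihood ratio. Hence the order statistic is not minimal sufficient for any $n\ge2$.

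**Counterexample 2.2.** Let $X_i=(Y_i,Z_i)$ have independent Cauchy coordinates with unknown locations. Exchanging $Z_1$ and $Z_2$ preserves the likelihood and changes $\langle X_i\rangle$. Thus the pairing of the coordinates can be discarded.

**Counterexample 2.3.** In the previous model, let $Y_i$ be $N(\theta_1,1)$ instead. The family is still not exponential, but $(\sum_iY_i,\langle Z_i\rangle)$ is sufficient. Here a continuum of samples is identified.

Method 3.1 below shows that there is no fourth mechanism.

## 3 The Normal Form and the Corrected Methods

Let $\mathcal X$ be a connected real-analytic manifold of dimension $d\ge1$, such as a connected open subset of $\mathbb R^d$. We call $\{P_\theta\}_{\theta\in\Theta}$ an **analytic model** if some $P_{\theta_0}$ is equivalent to Lebesgue measure in charts and
$$dP_\theta/dP_{\theta_0}=e^{\ell_\theta},\qquad \ell_\theta:\mathcal X\to\mathbb R\ \text{ real-analytic},\quad\theta\in\Theta .$$
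Nothing is assumed about $\Theta$ or the dependence on $\theta$. The **dimension** $k\le\infty$ of the model is that of the span of the $\ell_\theta$ modulo constants. Thus the model is an exponential family iff $k<\infty$.

**Theorem 3.1 (Normal form).** *For every analytic model there exist $m<\infty$, a $C^\infty$ map $t:\mathcal X\to\mathbb R^m$, and a Borel map $\beta$ from $\mathcal X$ to the subsets of $\mathbb R$ with at most $d$ elements, such that*
$$T_n=\Big(\sum_{i=1}^nt(X_i),\ \langle\beta(X_i)\rangle\Big)$$
*is minimal sufficient for every $n\ge1$. Here $\langle\beta(X_i)\rangle$ is the single increasing list, with multiplicities, of all elements of $\beta(X_1),\dots,\beta(X_n)$.*

*Moreover, a conull subset of $\mathcal X$ is a countable union of Borel sets $B$, each contained in an analytic chart $(z_1,\dots,z_r,w)$, such that*
$$\ell_\theta(x)=c(\theta)+\eta(\theta)\cdot t(x)+\sum_{a=1}^r\varphi_{\theta,a}(z_a)\quad\text{on the chart},\tag{1}$$
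$$\beta(x)=\{b_1(z_1),\dots,b_r(z_r)\}\quad\text{on }B.$$
*Here $r\geq0$, each $z_a$ is a non-empty group of coordinates, $w$ may be absent, and each $b_a$ is countable-to-one.*

Exponential families are the case $\beta=\emptyset$. For the Cauchy location and scale families one can omit $t$ and take $\beta(x)=\{x\}$ and $\beta(x)=\{|x|\}$, respectively. The next example shows why the entries must be pooled.

**Example 3.1.** On the real symmetric $p\times p$ matrices, take the densities proportional to $\exp(-\operatorname{tr}h(x))$, where $h$ is any polynomial of positive even degree with positive leading coefficient. The likelihood ratios are equivalent to the power sums $\sum_i\operatorname{tr}X_i^j$, $j\ge1$. Hence the ordered list of all $np$ eigenvalues is minimal sufficient. The $z_a$ are the eigenvalues, $w$ describes the eigenvectors, and $T_n$ does not record which eigenvalues came from the same matrix.

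**Example 3.2.** Analyticity cannot be replaced by $C^\infty$ smoothness. Let $\chi\in C^\infty(\mathbb R)$ be supported in $(-1,2)$, with $\chi(x)=x$ on $[0,1]$. Take densities proportional to $\exp\{-x^2+\sum_j\theta_j\chi(x-3j)\}$, with finitely many $\theta_j\ne0$, and put $I_j=(3j,3j+1)$.

The minimal sufficient statistic $(\sum_i\chi(X_i-3j))_j$ depends only on $x_1+x_2$ on $I_j^2$. So $\beta$ would have to be empty a.e. on every $I_j$. The same statistic is injective on $I_1\times\dots\times I_n$. So $\sum_it(x_i)$ would be injective on a conull subset of this box, which the rank theorem forbids when $n>m$.

We now give the corrected form of Criterion 1.1.

**Method 3.1.** *In an analytic model, the order statistic is minimal sufficient for every $n$ iff none of the following holds.*

- **(E)** *On some open set there is a nowhere vanishing analytic vector field $v$ such that the derivatives $v\ell_\theta$, $\theta\in\Theta$, span a finite-dimensional space.*
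- **(S)** *In some analytic chart $(z_1,z_2)$, with both groups non-empty, every $\ell_\theta$ has the form $\varphi_{\theta,1}(z_1)+\varphi_{\theta,2}(z_2)$.*
- **(P)** *There is an analytic diffeomorphism $g$ between open subsets of $\mathcal X$, other than the identity, such that every $\ell_\theta\circ g-\ell_\theta$ is constant.*

*Under* (E), *minimality fails for all large $n$. Under* (S) *or* (P), *it fails for every $n\ge2$.*

These conditions describe an exponential direction, a splitting and a period, as in Counterexamples 2.3, 2.2 and 2.1. In the absence of (E), minimality for two observations therefore implies minimality for any number. On an interval we can also treat each $n$ separately.

**Method 3.2.** *Consider an analytic model of dimension $k\le\infty$ on an open interval. If $n>k$, the order statistic is not minimal sufficient. If $2\le n<k$, it is minimal sufficient iff* (P) *fails.*

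**Example 3.3.** The threshold is sharp, since both outcomes occur at $n=k=2$ without (P). The order statistic is minimal sufficient for two observations from $N(\mu,\sigma^2)$. Now take densities proportional to $\exp\{\theta_1x+\theta_2(x^2-x^4)\}$, $\theta_2>0$, and write $x_{1,2}=s\pm\delta$. Then
$$\sum_i(x_i^4-x_i^2)=2\delta^2(\delta^2-1+6s^2)+2s^4-2s^2 .$$
On the open set $0<\delta^2<1-6s^2$, the likelihood is invariant under $\delta^2\mapsto1-6s^2-\delta^2$, so minimality fails.

For location families no smoothness is needed. An *exponential polynomial* on $\mathbb R^d$ is a finite sum of terms $p(x)e^{\zeta\cdot x}$, with $p$ a polynomial and $\zeta\in\mathbb C^d$.

**Method 3.3.** *Let $f>0$ a.e. be a density on $\mathbb R^d$ with $\int|\log f(x)|e^{-\kappa|x|^2}dx<\infty$ for some $\kappa>0$. There exist a decomposition $\mathbb R^d=K\oplus E_1\oplus\dots\oplus E_r$, with $r\geq0$ and $E_a\neq\{0\}$, discrete subgroups $\Lambda_a\subset E_a$, $\Lambda_a$-periodic functions $\varphi_a$, and an exponential polynomial $e$ with the following properties. Writing $x^{(a)}$ for the component of $x$ in $E_a$,*
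$$\log f(x)=e(x)+\sum_{a=1}^r\varphi_a(x^{(a)})\quad\text{a.e.}\tag{2}$$
*If $t$ is a basis of the span of the functions $e(\cdot-\theta)-e$, then, for every $n$,*
$$\Big(\sum_it(X_i),\ \langle X_i^{(1)}\bmod\Lambda_1\rangle,\dots,\langle X_i^{(r)}\bmod\Lambda_r\rangle\Big)\tag{3}$$
*is minimal sufficient for $\{f(\cdot-\theta)\}_{\theta\in\mathbb R^d}$. The order statistic is minimal sufficient for every $n$ iff none of the following holds:*

- (a) *the distribution $\partial_v\log f$ is an exponential polynomial for some $v\ne0$;*
- (b) *for some non-trivial linear splitting $\mathbb R^d=F_1\oplus F_2$, $\log f$ is the sum of a polynomial of degree at most two and a function of each component;*
- (c) *$\log f(\cdot+\lambda)-\log f$ is a.e. affine for some $\lambda\neq0$.*

If $r\ge1$ and $n\geq2$, the unordered list of differences $X_i^{(1)}-X_j^{(1)}\bmod\Lambda_1$ is a non-degenerate ancillary function of (3). Hence a boundedly complete sufficient statistic can exist for some $n\ge2$ only if $\log f$ is an exponential polynomial.

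**Example 3.4.** Let $f$ in Method 3.3 be spherically symmetric, with $d\ge2$. Each of (a)–(c) then also holds in all rotated positions.

- Under (a), $\log f$ is an exponential polynomial whose finitely many frequencies are fixed by rotations, so it is a polynomial.
- Under (b), the symmetric matrices $A$ for which $\operatorname{tr}(A\nabla^2\log f)$ is constant form an $O(d)$-invariant space containing a non-scalar matrix. This space contains all traceless matrices, so all third derivatives of $\log f$ vanish.
- Under (c), $\nabla^2\log f$ is invariant under a sphere of translations, so it is constant.

Thus the order statistic is minimal sufficient for every $n$ unless $\log f$ is a polynomial. By a linear change of variables, the same holds for elliptical location families.

On the line, the hypothesis can be weakened much further. The integrability condition below holds whenever $f$ is continuous and non-zero at a single point.

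**Method 3.4.** *Let $f>0$ a.e. be a density on $\mathbb R$ such that $\log f$ is integrable on some interval. For the location family generated by $f$, exactly one of the following holds.*

1. *$\log f$ is a.e. an exponential polynomial. The model is then an exponential family.*
2. *Case 1 fails, and $f$ is a.e. a normal density times a function with least period $p>0$. Then $(\sum_iX_i,\langle X_i\bmod p\rangle)$ is minimal sufficient for every $n$, and the order statistic is not minimal sufficient for any $n\ge2$.*
3. *The order statistic is minimal sufficient for every $n$.*

Periods are understood in the a.e. sense. We do not know whether the conclusion holds when $\log f$ is integrable on no interval.

## 4 Proofs

Samples are written $\mathbf x=(x_1,\dots,x_n)$. We begin with a standard reduction to countably many likelihood ratios, in the spirit of Method 3.1 of Cavalcante and Patriota (2026).

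**Lemma 4.1.** *In an analytic model, let $(\ell_{\theta_j})_{j\geq1}$ be dense in $\{\ell_\theta\}$ for locally uniform convergence. Then $R_n(\mathbf x)=(\sum_i\ell_{\theta_j}(x_i))_j$ is minimal sufficient.*

*Proof.* Such a sequence exists because $C(\mathcal X)$ is separable and metrizable. Every $\sum_i\ell_\theta(x_i)$ is a pointwise limit of coordinates of $R_n$, so $R_n$ is sufficient. Each coordinate is a log-likelihood ratio, and hence is a.e. a measurable function of any sufficient statistic. ∎

We next study the local geometry of such sums in $\mathbb E=\mathbb R^{\mathbb N}$. Sheets and their germs $[M,q]$ are defined in Appendix A. Germs are always translated to the origin.

We write $G=A_1\oplus\dots\oplus A_r$ if the germs $A_a$ have representatives whose product is mapped by addition diffeomorphically onto a representative of $G$. The sum exists iff the tangent spaces at $0$ are independent. A germ of positive dimension is **indecomposable** if it is not a sum of two germs of positive dimension.

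An analytic map $\gamma$ from a connected manifold to $\mathbb E$ is **free** if, for every finite-dimensional subspace $N\subset\mathbb E$,
$$\operatorname{Im}d\gamma_x\cap N=\{0\}\quad\text{for a.e. }x .$$
A sheet is free if its inclusion is free. By (A2), this can be checked at one point of the sheet for each $N$. Hence freeness is a property of germs, and it passes to summands. By Fubini's theorem, $N$ and the tangent spaces at a.e. tuple of points of finitely many free sheets are independent. In particular, a sum of free germs is free.

**Lemma 4.2.** *Let $M$ and $M'$ be sheets of the same dimension.*

(i) *The set of $q\in M\cap M'$ with $[M,q]\ne[M',q]$ is null in $M$.*

(ii) *If $M'$ is free, then $\{q'-q:[M,q]=[M',q']\}$ is countable.*

*Proof.* Dimension zero is trivial. Otherwise write $M'=h(U)$, where $h$ is the inverse of a coordinate projection $\pi:M'\to U$.

(i) Consider the analytic map $q\mapsto q-h(\pi q)$ on a component of the open set $M\cap\pi^{-1}(U)$. Either its zero set is null or it vanishes identically. In the second case the component is open in both sheets, and the germs agree on it.

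(ii) If $[M,q]=[M',q']$ and $c=q'-q$, then $O+c\subset M'$ for some $O$ in a countable base of balls of $M$. Suppose that one $O$ admits uncountably many such $c$. For fixed $q\in O$ the points $q+c$ lie in $M'$, so there are admissible vectors $c_j\to c$ with $c_j\neq c$ and $c$ admissible.

Put $\epsilon_j=|\pi(c_j-c)|>0$, and pass to a subsequence along which $\pi(c_j-c)/\epsilon_j$ tends to a unit vector $u$. For every $q\in O$,
$$\frac{c_j-c}{\epsilon_j}=\frac{h(\pi(q+c_j))-h(\pi(q+c))}{\epsilon_j}\longrightarrow dh_{\pi(q+c)}(u).$$
The limit is non-zero and does not depend on $q$. It is tangent to $M'$ throughout the open set $O+c$, contradicting freeness. ∎

**Proposition 4.1.** *A free germ is a sum of indecomposable germs, which are unique up to order. We call them its factors.*

*Proof.* Existence follows by induction on the dimension. For uniqueness, let $G=\bigoplus_iA_i=\bigoplus_jC_j$. It suffices to find germs $G_{ij}$ with $A_i=\bigoplus_jG_{ij}$ and $C_j=\bigoplus_iG_{ij}$. Indeed, if all $A_i$ and $C_j$ are indecomposable, each row and each column then has exactly one non-trivial entry.

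Fix $i,j$, and write $G=A\oplus B=C\oplus D$ with $A=A_i$ and $C=C_j$. Choose representatives with $A+B$ open in $M=C+D$. For a sheet $L$, let $O_qL$ be the span of the first and second derivatives at $q$ of a parametrization of $L$. This space does not depend on the parametrization.

Choose a finite-dimensional $N\subset\mathbb E$ that minimizes the generic dimension of $(O_qM+N)/N$. For any $q'$, replacing $N$ by $N+O_{q'}M$ cannot lower that dimension. Therefore $O_qM\cap O_{q'}M\subset N$ for a.e. $(q,q')$. Since $O_{c+d}M=O_cC+O_dD$, taking $q=c+d'$ and $q'=c'+d$ gives
$$O_cC\cap O_dD\subset N\quad\text{for a.e. }(c,d).\tag{4}$$

Parametrize $A$ and $B$ over balls, and write $a(s)+b(u)=c(s,u)+d(s,u)$ with $c\in C$ and $d\in D$. For any partial derivatives $\partial_s,\partial_u$ we have $\partial_s\partial_uc=-\partial_s\partial_ud$. By (4) and continuity, this vector always lies in $N$. Hence
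$$\partial_sc(s,u)-\partial_sc(s,u')\in N .$$
Also $\partial_sc(s,u)$ is tangent to $M$, so it lies in $T_{a(s)}A\oplus T_{b(u)}B$. By freeness, the four spaces $N$, $T_{a(s)}A$, $T_{b(u)}B$ and $T_{b(u')}B$ are independent for a.e. $(s,u,u')$. Comparing components, and using continuity again, we obtain
$$\partial_sc(s,u)=\partial_sc(s,u')\in T_{a(s)}A\quad\text{for all }s,u,u'.\tag{5}$$

Near $0\in M$, write $q=\sum_ia_i(q)=\sum_jc_j(q)$ with $a_i(q)\in A_i$ and $c_j(q)\in C_j$. The differentials $P_i=da_i$ and $Q_j=dc_j$ are two complete systems of projections of $T_qM$. By (5), $Q_j$ preserves the range of every $P_i$, so the two systems commute. Also by (5), the map $e_{ij}=c_j\circ a_i$ has differential $P_iQ_j$. This is a continuous family of projections, so it has constant rank.

Let $G_{ij}$ be the germ of the image of $e_{ij}$ at $0$. These germs have independent tangent spaces. We have $\sum_je_{ij}=a_i$, since both sides vanish at $0$ and have differential $P_i$. Thus $A_i\subset\bigoplus_jG_{ij}$, and equality holds because the dimensions agree. The same argument gives $C_j=\bigoplus_iG_{ij}$. ∎

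Now let $V$ be any space of analytic functions on $\mathcal X$ that contains the constants and has at most countable dimension. For a subspace $W\subset V$, put
$$K_W(x)=\bigcap_{\psi\in W}\ker d\psi_x .$$
Call $W$ a **core** if it has finite codimension in $V$ and, among all such subspaces, maximizes the generic dimension of $K_W(x)$. Cores exist because this dimension is at most $d$.

Fix a core $W$, and let the coordinates of $\gamma:\mathcal X\to\mathbb E$ span $W$. Then $\gamma$ is free. Indeed, given a finite-dimensional $N$, the functions $\lambda\circ\gamma$, with $\lambda$ a continuous functional vanishing on $N$, form a subspace $W'\subset W$ of finite codimension. Hence $d\gamma_x^{-1}(N)=K_{W'}(x)=K_W(x)$ a.e.

Let $\mathcal X_0$ be the open conull set on which $\gamma$ has maximal rank. For $x\in\mathcal X_0$, let $G_x$ be the germ at $\gamma(x)$ of the image of a small neighbourhood of $x$. Define $\beta(x)$ as the set of factors of $G_x$, coded by real numbers as in (A4), and put $\beta=\emptyset$ off $\mathcal X_0$. There are at most $d$ factors, and they are distinct because their tangent spaces are independent. Finally, put $\Gamma_n(\mathbf x)=\sum_i\gamma(x_i)$.

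**Proposition 4.2.** (i) *The map $\beta$ is Borel and has the local form stated in Theorem 3.1. In each of those charts, every $\psi\in W$ is a constant plus a sum of functions of the individual $z_a$.*

(ii) *For each $n$ there is a conull Borel set $\Omega_n\subset\mathcal X^n$ on which $\Gamma_n(\mathbf x)=\Gamma_n(\mathbf y)$ implies $\langle\beta(x_i)\rangle=\langle\beta(y_i)\rangle$.*

(iii) *The vectors $\Gamma_n(\mathbf x)-\Gamma_n(\mathbf y)$, with $\mathbf x,\mathbf y\in\Omega_n$ and $\langle\beta(x_i)\rangle=\langle\beta(y_i)\rangle$, form a countable set.*

*Proof.* (i) Let $G_x$ have the factors $A_1,\dots,A_r$, where $r=r(x)$. Since $\gamma$ is locally a submersion onto their sum, there is a product chart $(z_1,\dots,z_r,w)$ at $x$ in which
$$\gamma=\gamma(x)+\sum_a\alpha_a(z_a),$$
with $\alpha_a$ parametrizing $A_a$. Put $b_a(z_a)=[A_a,\alpha_a(z_a)]$. This map is Borel, and it is countable-to-one by Lemma 4.2(ii).

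At every point $x'$ of the chart we have $G_{x'}=\bigoplus_ab_a(z_a')$. Thus $r(x')\ge r(x)$, and in case of equality the $b_a(z_a')$ are the factors of $G_{x'}$. In particular, $r(\cdot)$ is lower semicontinuous, and its level sets are Borel. Each level set is covered by countably many charts centred on it, which proves (i).

(ii) and (iii). By freeness, the spaces $\operatorname{Im}d\gamma_{x_i}$ are independent on an open conull subset $U$ of $\mathcal X_0^n$. There $\Gamma_n$ has constant rank, and the germ of its local image is the free germ $G_{\mathbf x}=\bigoplus_iG_{x_i}$. By Proposition 4.1,
$$G_{\mathbf x}=G_{\mathbf y}\iff\langle\beta(x_i)\rangle=\langle\beta(y_i)\rangle .$$
Cover $U$ by countably many open sets $U_j$ that $\Gamma_n$ maps submersively onto sheets $M_j$. For every $j,l$, remove from $U$ the points of $U_j$ that map into the exceptional set of Lemma 4.2(i) for $(M_j,M_l)$. These points form a null set. Any conull Borel subset $\Omega_n$ of the remainder satisfies (ii), and Lemma 4.2(ii) gives (iii). ∎

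***Proof of Theorem 3.1.*** Let $V$ be spanned by the constants and the $\ell_{\theta_j}$ of Lemma 4.1. Let $t_1,\dots,t_{m-1}$ span a complement of $W$ in $V$. Let $\mathcal C$ be the countable set of non-zero vectors arising in Proposition 4.2(iii), over all $n$.

Choose $\epsilon_j>0$ so small that $\sum_j\epsilon_j\gamma_j$ converges absolutely in every seminorm of $C^\infty(\mathcal X)$. If the $\xi_j$ are independent and uniform on $[0,1]$, then, for each $c\in\mathcal C$, the series $\sum_j\xi_j\epsilon_jc_j$ converges absolutely and is almost surely non-zero. Fix a realization that works for all $c\in\mathcal C$, and put $t_m=\sum_j\xi_j\epsilon_j\gamma_j$.

Let $\mathbf x,\mathbf y\in\Omega_n$. If $R_n(\mathbf x)=R_n(\mathbf y)$, then the sums of $t$ agree, and so do the values of $\Gamma_n$. Proposition 4.2(ii) gives $T_n(\mathbf x)=T_n(\mathbf y)$.

Conversely, if $T_n(\mathbf x)=T_n(\mathbf y)$, then $\Gamma_n(\mathbf x)-\Gamma_n(\mathbf y)\in\mathcal C\cup\{0\}$. The equality of the sums of $t_m$ forces this vector to be zero. Together with the sums of $t_1,\dots,t_{m-1}$, this gives $R_n(\mathbf x)=R_n(\mathbf y)$. By (A1), $T_n$ is minimal sufficient.

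Formula (1) holds for the elements of $V$ by Proposition 4.2(i). The continuous functions of the form $c+\sum_a\varphi_a(z_a)$ form a closed subspace, which remains closed after adding the finite-dimensional span of $t$. Hence (1) holds for every $\ell_\theta$. ∎

***Proof of Method 3.1.*** By passage to limits, each of (E), (S) and (P) holds for the $\ell_\theta$ iff it holds for the elements of $V$. For (E), the limits are taken in the sense of distributions. The rest of the proof uses only $V$.

Suppose that all three conditions fail. If $K_W(x)\ne\{0\}$ on $\mathcal X_0$, a nowhere vanishing local section $v$ of $K_W$ annihilates $W$, which gives (E). Hence we may take $W=V$, and $\gamma$ is an immersion on $\mathcal X_0$. Since (S) fails, $\beta(x)=\{G_x\}$. If $G_x=G_y$, there is a local analytic diffeomorphism $g$ with $g(x)=y$ and $\gamma\circ g-\gamma$ constant. Since (P) fails, $x=y$. Thus $\langle\beta(x_i)\rangle$ determines $\langle x_i\rangle$, and Proposition 4.2(ii) and (A1) give minimality.

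Under (E), the sum statistic has rank at most $n(d-1)+\dim(vV)$ on an open set. For large $n$ this is less than $nd$, so the statistic is independent of one coordinate in some chart. By Fubini's theorem it is not finite-to-one on any conull set, and so it cannot determine the order statistic.

Under (S), exchange the $z_2$-coordinates of $x_1$ and $x_2$. Under (P), shrink the domain $U$ of $g$ until $U\cap g(U)=\emptyset$, and map $(x_1,x_2)\in U\times g(U)$ to $(g(x_1),g^{-1}(x_2))$. Each of these maps is a diffeomorphism that preserves all sums $\sum_i\psi(x_i)$, $\psi\in V$, and changes the order statistic a.e. on its domain. By (A1), minimality fails for every $n\geq2$. ∎

For Method 3.2 we need two classical theorems.

**Proposition 4.3.** *Let $n\ge2$.*

(i) *Let $C_1,\dots,C_l$, $l\ge3$, be germs of complex curves in $\mathbb P^n$ that meet a hyperplane $H_0$ transversally at distinct points, and put $p_\nu(H)=C_\nu\cap H$. Suppose that non-zero holomorphic $1$-forms $\omega_\nu$ on $C_\nu$ satisfy $\sum_\nu p_\nu^*\omega_\nu=0$ near $H_0$. Then the germs lie on an algebraic curve of degree $l$ carrying a rational $1$-form that restricts to each $\omega_\nu$.*

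(ii) *A general hyperplane meets an irreducible curve spanning $\mathbb P^n$ in points any $n$ of which are linearly independent.*

*Proof.* Part (i) is the converse of Abel's theorem; see Griffiths (1976) and Pereira and Pirio (2011, Theorem 4.1.1). For (ii), see Arbarello et al. (1985, Chapter III, §1). ∎

***Proof of Method 3.2.*** If $n>k$, then $R_n$ has rank less than $n$, and minimality fails as in the previous proof. It also fails under (P). It remains to derive (P) from a failure of minimality with $2\le n<k$.

Choose $\psi_0,\dots,\psi_n\in V$ with linearly independent derivatives, and put $u=(\psi_0',\dots,\psi_n')$. For $\mathbf x$ in an open conull set, $u(x_1),\dots,u(x_n),u'(x_i)$ is a basis of $\mathbb R^{n+1}$ for every $i$. Indeed, modulo $n-1$ independent values of $u$, we obtain two independent analytic functions, whose Wronskian is not identically zero.

On this set $R_n$ is an immersion. By Lemma 4.2(i) and (A1), it contains two samples, not permutations of each other, at which $R_n$ has the same value and the same image germ. Hence there is a local analytic diffeomorphism $\mathbf x\mapsto\mathbf y$, not a permutation, that preserves $R_n$. Differentiation gives
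$$\sum_iu(x_i)\,dx_i=\sum_ju(y_j)\,dy_j.\tag{6}$$
The $u(x_i)$ and the $u(y_j)$ therefore span the same hyperplane $H=\ker\xi$. The projective curve $[u]$ meets $H$ transversally at these points. So the $x_i$ and $y_j$ are analytic functions of $H$ on an open set of hyperplanes, with
$$dx_i=-\frac{d\xi\cdot u(x_i)}{\xi\cdot u'(x_i)},\tag{7}$$
and likewise for $y_j$.

The points $[u(x_i)]$ are distinct, and so are the points $[u(y_j)]$. On a smaller open set, each equality $[u(x_i)]=[u(y_j)]$ holds either identically or nowhere. Give the arcs traced by these points the forms $u(x_i)dx_i$ and $-u(y_j)dy_j$, adding the two forms when two arcs coincide. We claim that all the resulting forms vanish.

Otherwise keep the $l\le2n$ arcs whose forms are non-zero, and let $p_\nu\in\mathbb R^{n+1}$ represent their points on $H$. For generic $H$, (6) and (7) give
$$\sum_{\nu=1}^lc_\nu\,p_\nu\otimes p_\nu=0,\qquad c_\nu\ne0.\tag{8}$$
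In particular, $l\ge3$. Complexify the arcs and apply Proposition 4.3(i) to the zeroth components of the forms. We obtain a curve $C$ of degree $l$ and a rational form $\omega$.

The arcs account for all $l$ intersections of $C$ with a general nearby hyperplane, so every component of $C$ contains an arc. By analyticity, every arc has the same Zariski closure as the whole curve $[u]$. Hence $C$ is this closure. It is irreducible and spans $\mathbb P^n$.

If $l<2n$, divide $p_2,\dots,p_l$ into two groups of at most $n-1$ points. By Proposition 4.3(ii), for generic $H$ each group is annihilated by a functional that does not vanish at $p_1$. Applying the two functionals to (8) gives $c_1=0$, a contradiction.

If $l=2n$, no arcs coincide. The pullback of $\omega$ by $[u]$ is a meromorphic form on the connected interval $\mathcal X$. It equals $d\psi_0$ near $x_1$ and $-d\psi_0$ near $y_1$, which is again impossible. This proves the claim.

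Thus every $x$-arc coincides with a $y$-arc, and after relabelling $y_i=g_i(x_i)$. For $\psi\in V$, the identity $\sum_i[\psi(g_i(x_i))-\psi(x_i)]=0$ shows that each summand is constant. Some $g_i$ is not the identity, so (P) holds. ∎

We turn to location families. Let $\varphi$ be a finite Borel version of $\log f$, and put $\Delta_\lambda\varphi=\varphi(\cdot+\lambda)-\varphi$. Write
$$\mathbf x\sim_\varphi\mathbf y\iff\sum_i\varphi(x_i+\cdot)-\sum_i\varphi(y_i+\cdot)\ \text{ is a.e. constant}.$$
This relation does not depend on the version of $\varphi$. The next lemma is a version-free form of the classical fact that the likelihood function is minimal sufficient.

**Lemma 4.3.** *For every density $f>0$ a.e. and every $n$, the location model has a minimal sufficient statistic $R$, with values in $\mathbb E$, such that $R(\mathbf x)=R(\mathbf y)$ iff $\mathbf x\sim_\varphi\mathbf y$.*

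*Proof.* Put
$$F(\mathbf x,\theta,\theta')=\arctan\sum_i[\varphi(x_i-\theta)-\varphi(x_i-\theta')].$$
Let $R(\mathbf x)$ list the averages of $F(\mathbf x,\cdot,\cdot)$ over all dyadic cubes in $\mathbb R^{2d}$. Its fibres are the classes of $\sim_\varphi$.

For fixed $\theta$ and a.e. $\mathbf x$, the function $\varphi$ is approximately continuous at all the points $x_i$ and $x_i-\theta$. The averages over cubes shrinking to $(\theta,0)$ then converge to $F(\mathbf x,\theta,0)$. So each likelihood ratio is a.e. a measurable function of $R$, and $R$ is sufficient.

If $S$ is sufficient, every $F(\cdot,\theta,\theta')$ belongs to the closed subspace $L^2(\sigma(S))$ of $L^2(P_0^{\otimes n})$. By Fubini's theorem, each average is orthogonal to the orthogonal complement of this subspace. Hence $R$ is a.e. a measurable function of $S$. ∎

The relation $\sim_\varphi$ also makes sense for a signed Radon measure $\varphi$, regarded as a distribution. We shall need this generality.

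**Proposition 4.4.** *Let $\varphi$ be a signed Radon measure on $\mathbb R^d$ with $\int e^{-\kappa|x|^2}d|\varphi|<\infty$. There are a decomposition $\mathbb R^d=K\oplus E_1\oplus\dots\oplus E_r$ and discrete subgroups $\Lambda_a\subset E_a$ such that:*

(i) *for every $n$, on a conull Borel set, $\mathbf x\sim_\varphi\mathbf y$ implies $\langle x_i^{(a)}\bmod\Lambda_a\rangle=\langle y_i^{(a)}\bmod\Lambda_a\rangle$ for all $a$;*

(ii) *$D\varphi$ is an exponential polynomial whenever $D=\partial_v$ with $v\in K$, or $D=\partial_v\partial_w$ with $v\in E_a$, $w\in E_b$, $a\ne b$, or $D=\Delta_\lambda$ with $\lambda\in\Lambda_a$.*

*Proof.* For $0<s<1/(2\kappa)$, the convolution $\varphi_s$ of $\varphi$ with the $N(0,sI)$ density is analytic, and $\varphi_s\to\varphi$ in distributions as $s\to0$. Let $V$ be spanned by the constants and the functions $\Delta_\theta\varphi_s$ with $s$ and $\theta$ rational. Then $V$ is invariant under rational translations, and
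$$\mathbf x\sim_\varphi\mathbf y\iff\sum_i\psi(x_i)=\sum_i\psi(y_i)\ \text{ for all }\psi\in V.\tag{9}$$

*The space $K$.* If $W$ is a core, so are each of its rational translates and the intersection of $W$ with such a translate. Hence $K_W(x+h)=K_W(x)$ a.e. for each rational $h$, and $K_W(x)$ is a.e. a fixed subspace $K$. Enlarge $W$ to
$$\{\psi\in V:\partial_v\psi=0\text{ for all }v\in K\}.$$
This is a core invariant under rational translations. Regard its elements as functions on a complement $E\cong\mathbb R^d/K$ of $K$. Then $W$ is invariant under a dense group $Q$ of translations of $E$. If $E=\{0\}$, take $r=0$ and go to the last step.

*The spaces $E_a$.* The set where $\gamma:E\to\mathbb E$ is an immersion is open, non-empty and $Q$-invariant, so it is all of $E$. Decompositions of $G_x$ correspond to charts at $x$ in which all $\psi\in W$ are additive. Therefore the number $r(x)$ of factors, and the unordered splitting of the tangent space that they induce, are $Q$-invariant.

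The set where $r(x)$ is maximal is open, so $r(x)$ is a constant $r$. In the chart of Proposition 4.2(i) at $0$, the splitting $E=\bigoplus_aE_a(x)$ is then continuous in $x$. By $Q$-invariance it is constant near $0$. Thus $\partial_v\partial_w\psi=0$ for $\psi\in W$ and $v,w$ in different $E_a$, first near $0$ and then everywhere. Consequently
$$\gamma(x)=\gamma(0)+\sum_a\gamma_a(x^{(a)}),\qquad\beta(x)=\{b_1(x^{(1)}),\dots,b_r(x^{(r)})\},$$
where $\gamma_a:E_a\to\mathbb E$ is a free immersion and $b_a(p)$ is its image germ at $p$. By Lemma 4.2(ii), $b_a$ is countable-to-one.

*The groups $\Lambda_a$.* Suppose that $b_a(p)=b_c(q)$. Then there is a local diffeomorphism $g$ from $E_a$ to $E_c$, with $g(p)=q$, such that $\psi\circ g-\psi$ is constant for every $\psi\in W$. This also holds for all translates of $\psi$, by $Q$-invariance and continuity. By additivity,
$$b_a(p+h^{(a)})=b_c(q+h^{(c)})\quad\text{for all }h\in E .$$
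If $a\ne c$, this makes $b_c$ constant, which is impossible. If $a=c$, the continuous map $h\mapsto\gamma_a(q+h)-\gamma_a(p+h)$ on $E_a$ has countable range by Lemma 4.2(ii), so it is constant.

Thus the maps $b_a$ have disjoint ranges, and the fibres of $b_a$ are the cosets of
$$\Lambda_a=\{\lambda\in E_a:\Delta_\lambda\gamma_a\text{ is constant}\}.$$
This group is closed and countable, hence discrete. Proposition 4.2(ii) and (9) now give (i).

*Exponential polynomials.* Each operator $D$ in (ii) maps $W$ into the constants, so $DV$ is finite-dimensional. Taking limits shows that $\Delta_\theta D\varphi\in DV$ for all $\theta$. Hence the translates of $D\varphi$ span a finite-dimensional space. Therefore $D\varphi$ satisfies a linear differential equation with constant coefficients in each variable, and it is an exponential polynomial. ∎

***Proof of Method 3.3.*** Apply Proposition 4.4. Choose linear coordinates in which $K$ and the $E_a$ are coordinate subspaces and each $\Lambda_a$ is generated by unit coordinate vectors. List, in this order, the operators $\partial_i$ along $K$, the operators $\partial_i\partial_j$ across different $E_a$, and the unit differences $\Delta_i$ along the generators.

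In one variable, both $\partial$ and $\Delta$ map the space of exponential polynomials onto itself. Fix linear right inverses. Letting them act in the relevant variables gives a right inverse $J_D$, on exponential polynomials, of each listed $D$.

Start with $u=\varphi$ and go through the list, replacing $u$ by $u-J_DDu$. This subtracts an exponential polynomial and achieves $Du=0$. It also preserves each earlier equation $D'u=0$, as the three possible cases show.

- If $D$ and $D'$ share no variable, then $D'J_DDu=J_DDD'u=0$.
- If $D=\partial_i\partial_j$ and $D'=\partial_i\partial_l$, then $\partial_l$ commutes with $J_D$, and $\partial_lDu=\partial_jD'u=0$.
- If $D=\Delta_i$ and $D'=\partial_i\partial_l$, then again $\partial_l$ commutes with $J_D$, and $\partial_lDu=0$ because $\partial_lu$ does not depend on the $i$th variable.

Taking real parts, we end with a locally integrable function annihilated by all listed operators. Up to a constant, it is a sum of $\Lambda_a$-periodic functions of the $x^{(a)}$. This proves (2).

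By (2) and the factorization theorem, (3) is sufficient. Its order statistics are a.e. functions of $R$, by Proposition 4.4(i). Each sum $\sum_i[e(x_i-\theta)-e(x_i)]$ is a log-likelihood ratio minus a function of those order statistics, so it too is a.e. a function of $R$. Hence (3) is minimal sufficient.

If (a) fails, then $K=\{0\}$ and $W=V$ in the proof of Proposition 4.4. In that case $r\ge2$ gives $\Delta_\theta\partial_v\partial_w\varphi=0$ for all $\theta$ and all $v,w$ in different $E_a$. These mixed derivatives are then constant, which is (b). Likewise, a non-zero $\lambda\in\Lambda_a$ makes every $\Delta_\theta\Delta_\lambda\varphi$ constant, which is (c). So if (a)–(c) all fail, (3) is equivalent to the order statistic.

Conversely, (a), (b) and (c) imply (E), (S) and (P), respectively, for the space $V$ in (9). The proof of Method 3.1 then shows that minimality fails for some $n$. ∎

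In the last proof, the large values of a non-integrable $\varphi$ are used to construct a measure to which Proposition 4.4 applies.

***Proof of Method 3.4.*** Cases 1 and 2 exclude Case 3, by Method 3.2 and the argument of Counterexample 2.1. Assume that Cases 1 and 3 both fail.

For each $n$, let $\mathbf X,\mathbf Y$ have law $P_0^{\otimes n}$ and be conditionally independent and identically distributed given a common value of $R$. Then $\mathbf X\sim_\varphi\mathbf Y$ almost surely. A statistic with standard Borel values is a.e. a function of $R$ iff it almost surely takes the same value at $\mathbf X$ and $\mathbf Y$.

*Step 1: a growth bound.* Since Case 3 fails, some two samples that are not permutations of each other are equivalent. After cancellation, this gives
$$\sum_{j=0}^lc_j\varphi(u+a_j)=c\quad\text{for a.e. }u,$$
with $l\ge1$, non-zero integers $c_j$, and $a_0<\dots<a_l$. Put $\rho=a_l-a_0$, and let $\delta$ be the smallest gap between the $a_j$. For $0<s\le\infty$, put $g_s=\min(|\varphi|,s)$ and $A_s=\int_{-\rho}^\rho g_s$.

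The function $\min(|\cdot|,s)$ is subadditive. Solving the relation for its first and last terms therefore gives $\int_{-L-\delta}^{L+\delta}g_s\le C(1+\int_{-L}^Lg_s)$ for $L\ge\rho$. By iteration, with a constant independent of $s$,
$$\int_{-L}^Lg_s\le Ce^{CL}(1+A_s).\tag{10}$$

*Step 2: an auxiliary measure.* We find a signed Radon measure $\mu$ of at most exponential growth, not an exponential polynomial, such that $\mathbf X\sim_\mu\mathbf Y$ almost surely for every $n$. If $A_\infty<\infty$, take $\mu=\varphi$.

Otherwise $A_s\to\infty$. By (10), $g_s/A_s$ converges vaguely along a sequence $s\to\infty$ to a measure $\mu$ of at most exponential growth, with $\mu([-\rho,\rho])\ge1$. This measure vanishes on an open interval where $\varphi$ is integrable, so it is not an exponential polynomial.

Suppose that $\sum_i\varphi(x_i+u)-\sum_i\varphi(y_i+u)=c(\mathbf x,\mathbf y)$. Isolating the term of largest modulus in each sum and using subadditivity, we get
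$$\Big|\sum_ig_s(x_i+u)-\sum_ig_s(y_i+u)\Big|\le|c(\mathbf x,\mathbf y)|+2\sum_{\mathbf z=\mathbf x,\mathbf y}\ \sum_{i<j}\min\{g_s(z_i+u),g_s(z_j+u)\}.\tag{11}$$
For a bounded interval $J$ and any $b>0$,
$$\iint_{J^2}\min\{g_s(v),g_s(v')\}\,dv\,dv'\le b|J|^2+\big|J\cap\{|\varphi|>b\}\big|\int_Jg_s .$$
By (10), and since $b$ is arbitrary, this double integral is $o(A_s)$.

Restrict to the event on which $|\mathbf X|$, $|\mathbf Y|$, $|c(\mathbf X,\mathbf Y)|$ and the values of the density of $P_0^{\otimes n}$ at $\mathbf X$ and $\mathbf Y$ are at most $M$. On this event, each sample has a bounded subprobability density with bounded support. Thus, for $h\in C_c(\mathbb R)$, (11) shows that
$$A_s^{-1}\int h(u)\Big[\sum_ig_s(X_i+u)-\sum_ig_s(Y_i+u)\Big]du$$
tends to zero in $L^1$ on the event. It also converges pointwise to the corresponding expression for $\mu$. Letting $M\to\infty$ and using a countable determining family of functions $h$, we obtain $\mathbf X\sim_\mu\mathbf Y$ almost surely.

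*Step 3: return to $\varphi$.* Apply Proposition 4.4 to $\mu$. Since $\mu$ is not an exponential polynomial, $K=\{0\}$ and $r=1$. So there is a discrete group $\Lambda\subset\mathbb R$ such that, almost surely, $\mathbf Y$ is a permutation of $\mathbf X+\boldsymbol\lambda$ for some $\boldsymbol\lambda\in\Lambda^n$.

If $\boldsymbol\lambda$ occurs with positive probability, then $\{\mathbf x:\mathbf x\sim_\varphi\mathbf x+\boldsymbol\lambda\}$ has positive measure. For each $i$, this set has a section $F$ of positive measure in the $i$th coordinate. Subtracting the relations at two points of $F$ shows that $\Delta_h\Delta_{\lambda_i}\varphi$ is a.e. constant for $h\in F-F$.

The $h$ with this property form a group, which is $\mathbb R$ by Steinhaus's theorem. The constant is a measurable additive function of $h$, so it is linear. Therefore every $\lambda_i$ belongs to the group
$$\Lambda_\varphi=\{\lambda:\Delta_\lambda\varphi\text{ is a.e. affine}\}.$$

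Since Case 3 fails, $\Lambda_\varphi\ne\{0\}$. Hence $\varphi=q+w$ a.e., where $q$ is a polynomial of degree at most two and $w$ is periodic. Integrability of $f$ forces the coefficient of $x^2$ in $q$ to be negative, and $w$ is non-constant because Case 1 fails.

For $\lambda\in\Lambda_\varphi$, the function $\Delta_\lambda w$ is affine and periodic, hence constant. The constant is zero, since $w$ and $w(\cdot+\lambda)$ have the same distribution over a period. Thus $\Lambda_\varphi$ is the group $p\mathbb Z$ of periods of $w$.

It follows that $\langle X_i\bmod p\rangle=\langle Y_i\bmod p\rangle$ almost surely, so this statistic is a.e. a function of $R$. For $\theta\ne0$, the log-likelihood ratio is a non-zero multiple of $\sum_iX_i$ plus a function of $\langle X_i\bmod p\rangle$. Hence $(\sum_iX_i,\langle X_i\bmod p\rangle)$ is sufficient and is a.e. a function of $R$. This is Case 2. ∎

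## Appendix A: Measurable and Analytic Background

**Definition A.1.** A statistic is *sufficient* if the conditional probabilities given it have versions that do not depend on $\theta$. It is *minimal sufficient* if, in addition, it is a.e. a measurable function of every sufficient statistic.

All our models consist of equivalent measures. By the factorization theorem, a statistic is then sufficient iff every likelihood ratio is a.e. a measurable function of it.

**(A1)** Let $R$ and $T$ be Borel maps from $\mathcal X^n$ to standard Borel spaces. Then $T$ is a.e. a Borel function of $R$ iff $R(\mathbf x)=R(\mathbf y)$ implies $T(\mathbf x)=T(\mathbf y)$ on some conull Borel set. This follows from Proposition 4.9 of Cavalcante and Patriota (2026), applied on that set.

**Definition A.2.** Manifolds are second countable, and $\mathbb E=\mathbb R^{\mathbb N}$ carries the product topology. A map into $\mathbb E$ is *analytic* if all its coordinates are. A *sheet* of dimension $p$ is the graph $M\subset\mathbb E$ of an analytic map from a connected open subset of $\mathbb R^S$ to $\mathbb R^{\mathbb N\setminus S}$, where $|S|=p$. For $q\in M$, we denote by $[M,q]$ the germ at $0$ of the set $M-q$.

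**(A2)** A non-zero analytic function on a connected manifold has a null zero set. Applied to minors, this shows that the span of finitely many analytic maps into $\mathbb E$ has its maximal, or *generic*, dimension on an open conull set. The same holds modulo a finite-dimensional subspace.

**(A3)** An analytic map of constant rank $p$ into $\mathbb E$ maps suitable small neighbourhoods submersively onto $p$-dimensional sheets. Indeed, choose $p$ coordinates with independent differentials and complete them to a product chart. The other coordinates of the map then depend only on these $p$. By the inverse function theorem, a sheet contained in another of the same dimension is open in it.

**(A4)** Enumerate the finite subsets of $\mathbb N$. A germ is determined by the first $S$ over which it is a graph, together with the Taylor coefficients of that graph. This embeds the set of germs in $\mathbb N\times\mathbb R^{\mathbb N}$, and hence in $\mathbb R$, in such a way that $q\mapsto[M,q]$ is Borel for every sheet $M$.
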